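# Linked Nearest Neighbor Classification for Crowdsourcing with Local Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowd worker often labels only one neighborhood of the feature space. The worker's unknown error rates are then confounded with the features. We ask how many expert labels are needed to undo this confounding when no instance is labeled twice. Suppose that $N$ crowd labels come from overlapping territories of radius $r$ in $\mathbb R^d$, that $m\le N$ expert labels are available, and that the regression function has smoothness $\beta\ge2$. For all $r$ above the usual bandwidth $N^{-1/(2\beta+d)}$, we prove that the minimax regret is, up to constants,
$$
N^{-\frac{2\beta}{2\beta+d}}+\frac1m+\frac{1}{m^{3/4}N^{1/4}r}+\frac{\mathbf 1\{d=2\}}{m^{1/4}N^{3/4}r^2}.
$$
It is attained by a classifier that links workers along the decision boundary. When $d\ge4$, reaching the oracle rate takes no more expert labels, in order, than if one worker had labeled everything. This fails when $d\le3$. Below the bandwidth, no classifier reaches the oracle rate with $m=o(N)$.

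## 1 Introduction

Crowdsourcing supplies training labels cheaply, but the labels carry the errors of the people who produce them. A standard model gives each worker an unknown sensitivity and specificity (Dawid and Skene, 1979; Raykar et al., 2010). These are usually estimated by having several workers label the same instances. Repetition is expensive, so methods that use one label per instance are of interest (Khetan et al., 2018).

Duan, Qiao and Cheng (2022) proposed such a method, the enhanced nearest neighbor classifier (ENN), building on Samworth (2012). Each worker's regression function is an affine transform of the true one, and ENN inverts the transform before averaging. Their analysis assumes that instances are assigned at random, so that every worker sees the whole population. In practice a volunteer may survey one district, or a clinician may see one kind of patient. If such a worker reports many positives, the cause may be the worker or the neighborhood. Can local workers calibrate one another, and how much expert data do they still need?

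Earlier work does not answer this question. For one noisy source, Cannings et al. (2020) expand the regret of nearest neighbor rules. Unknown noise rates leave the Bayes rule unidentified in general (Bakshi and Maity, 2023), so one assumes regions where the true label is nearly certain (Reeve and Kabán, 2019) or uses an audited sample (Zhu et al., 2026). The closest minimax result is that of Reeve, Cannings and Samworth (2021). They allow a different distortion on each cell of a partition, and calibrate each cell with clean data. Their distortions are more general than ours, but their cells do not overlap, and their calibration error is governed by the number of clean labels *per cell*.

Calibration through overlaps is an established idea in sensor networks (Bychkovskiy et al., 2003). With unknown offsets alone, its error on a grid is an effective resistance, which is bounded for $d\ge3$ and logarithmic for $d=2$ (Barooah and Hespanha, 2007; Abbe et al., 2018). A worker also has an unknown slope. It must be learned from the small variation of an unknown function within the territory, and this changes the rates.

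Our first contribution is the minimax regret for local workers. The expert labels that matter at a query are those in a slab along the decision boundary, of width $r(N/m)^{1/4}$ and length $r(N/m)^{1/2}$. The second contribution is the linked nearest neighbor classifier (LNN), which attains this regret without knowing the boundary, the marginal distribution or the worker quality. The third is the exact order of the expert sample size needed for the oracle rate.

In summary, we obtain:

(1) matching upper and lower bounds, with no logarithmic gap;

(2) a critical dimension, equal to four for every $\beta\ge2$;

(3) a lower limit on the size of a territory that holds for all classifiers.

Section 2 gives the setting, and Section 3 gives the classifier and the main results. Section 4 treats worker quality. Sections 5 and 6 contain an illustration and a discussion. All proofs are in the supplement.

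## 2 Preliminaries

Let $X$ have distribution $\bar P$ on $\Omega=[-1,1]^d$, and let $\eta(x)=\mathbb P(Y=1\mid X=x)$ be the ground truth regression function. The expert data consist of $m$ independent copies of $(X,Y)$.

There are $s$ workers. Worker $j$ has a known territory $U_j\subseteq\Omega$ and labels $n_j$ instances drawn from $\bar P(\cdot\mid U_j)$. All observations are independent. We write $N=\sum_jn_j$ and assume $1\le m\le N$. With sensitivity $a^j$ and specificity $b^j$, both unknown, the worker's regression function is
$$
\eta^j(x)=1-b^j+\lambda^j\eta(x),\qquad \lambda^j=a^j+b^j-1. \tag{1}
$$

Assumptions (A1)–(A4) in Appendix 1 require a density bounded above and below, a $\beta$-smooth $\eta$ whose gradient does not vanish near the decision boundary, and $\lambda^j$ bounded away from zero. Conditions (D1)–(D2) say that the territories have size of order $r\in(0,1]$, overlap, and spread the labels evenly. An example is the *regular design*, in which $U_j=\Omega\cap(z_j+[-2r,2r]^d)$ for $z_j\in r\mathbb Z^d\cap\Omega$ and the $n_j$ are equal. There $s\asymp r^{-d}$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $N,m,r$.

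Following Samworth (2012), we measure regret on an interior region $\mathcal R=[-1/2,1/2]^d$. With $\phi^*=\mathbf 1\{\eta\ge1/2\}$,
$$
\mathrm{Regret}(\hat\phi)=\mathbb E\int_{\mathcal R}|2\eta-1|\,\mathbf 1\{\hat\phi\ne\phi^*\}\,d\bar P .
$$
For a given design, $\mathrm{Regret}^*$ is the infimum over classifiers of the supremum of the regret under (A1)–(A4). Put
$$
h=N^{-1/(2\beta+d)},\qquad K^*=Nh^d=h^{-2\beta}.
$$
We call $h^{2\beta}$ the *oracle rate*. It is the rate of a plug-in classifier trained on $N$ expert labels (Audibert and Tsybakov, 2007). For $\beta=2$, it is the rate $N^{-4/(d+4)}$ of the optimal weighted nearest neighbor classifier.

## 3 Linked crowdsourcing classification

A heuristic suggests the answer. Add to $\eta$ a bump of height $\delta$, width $w$ across the decision boundary and length $\ell$ along it. Within a territory, a change of $(a^j,b^j)$ can absorb the value of the bump and its slope across the level sets. The remainder has order $\delta(r/\ell+r^2/w^2)$. Thus the crowd reveals no more about the bump than the experts do when $N(r/\ell+r^2/w^2)^2\lesssim m$. This leads us to define
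$$
w=\min\{1,r(N/m)^{1/4}\},\qquad \ell=\min\{1,r(N/m)^{1/2}\},\qquad m_{\rm eff}=m\,w\,\ell^{d-1}. \tag{2}
$$

LNN has three stages:

(1) neighboring workers are compared on cells that both have sampled;

(2) the comparisons are combined into a score that is nearly affine in $\eta$ on a slab of width $w$ and length $\ell$;

(3) the expert labels in the slab are averaged, with weights that match the score of the query.

Fix a query $x$. The constants $\tau,\kappa,A$ and the integers $n,W,\Lambda,M$ are specified in Appendix 2. Let $\rho=\kappa r$, and let $\Gamma=\{-M,\dots,M\}^d$ be the grid with oriented edges $e=(v,v+\mathbf e_i)$. For $g:\Gamma\to\mathbb R$ and $e=(v,v')$, write $\nabla_eg=g_{v'}-g_v$.

The cell $Q_v$ is the cube with center $x+\rho v$ and half-side $\tau\rho$. Let $j(v)$ be a worker supplied by (D2) at $x+\rho v$. For $\|v'-v\|_\infty\le1$, a *reading* $\bar Y(v,v')$ is $\rho^{-1}$ times the mean of $n$ labels given by $j(v)$ in $Q_{v'}$. Every reading uses observations not used before.

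---

**Algorithm 1** Linked nearest neighbor classifier (LNN)

**Input:** crowd data, expert data and query $x$.

1. Compute the histogram $\tilde\eta$ of Appendix 2 from half of the expert data. If $|\tilde\eta(x)-1/2|>\tau^2$, return $\mathbf 1\{\tilde\eta(x)\ge1/2\}$. Otherwise permute and reflect the axes so that $\mathbf e_d$ maximizes $\tilde\eta(x+\tau\mathbf e)$ among signed coordinate vectors $\mathbf e$.
2. Run Algorithm 2 twice. Keep $\tilde Z$ from the first run and $(Z,\hat\mu)$ from the second.
3. Let the pilot $\tilde G$ minimize $\|\nabla\tilde G-\tilde Z\|_{64d}$ subject to $\tilde G_0=0$. Form the slab
$$\mathcal T=\{v\in\Gamma:\ 0\le v_i<\Lambda\text{ for }i<d,\ |\tilde G_v|\le10AW\}.$$
4. With the flows $J^v$ and the local polynomial estimate $\hat\eta^{j(0)}(x)$ of Appendix 2, compute the scores
$$\hat G_v=\langle J^v,Z\rangle\quad(v\in\mathcal T),\qquad \hat G_*=\exp(-\hat\mu_0)\{\hat\eta^{j(0)}(x)/\rho-\bar Y(0,0)\}.$$
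5. From the other half of the expert data, take the observations in cells $Q_v$ with $v\in\mathcal T$ and $\pm\tilde G_v\ge5AW$. Let $\bar Y^\pm$ be their mean label and $\hat G^\pm$ their mean cell score.
6. Clip $(\hat G_*-\hat G^-)/(\hat G^+-\hat G^-)$ to $[0,1]$ and call it $\hat\gamma$, with $\hat\gamma=0$ if the denominator vanishes. Set $\hat\eta(x)=(1-\hat\gamma)\bar Y^-+\hat\gamma\bar Y^+$.

**Return:** $\hat\phi^{L}(x)=\mathbf 1\{\hat\eta(x)\ge1/2\}$, or $0$ if some step cannot be carried out.

---

**Theorem 1.** (Regret of LNN) *Assume (A1)–(A4) and (D2), and let $r\ge c_0h$ for a constant $c_0>0$. Then*
$$
\mathrm{Regret}(\hat\phi^L)\lesssim h^{2\beta}+1/m_{\rm eff}.
$$

The next theorem shows that this cannot be improved.

**Theorem 2.** (Lower Bounds) *Assume (D1).*

*(i) If $r\ge c_0h$, then $\mathrm{Regret}^*\gtrsim h^{2\beta}+1/m_{\rm eff}$.*

*(ii) If $r\le h$, then $\mathrm{Regret}^*\gtrsim(m+Nr^2/h^2)^{-2\beta/(2\beta+d)}$.*

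**Remark 1.** One could instead grade each worker on the expert labels in that worker's territory. Any rule that uses only the expert data within distance $O(r)$ of the query has worst-case regret $\gtrsim\min\{1,1/(mr^d)\}$; see Section S.IV. In the regular design, such a rule needs $m\gtrsim sK^*$ to reach the oracle rate.

**Corollary 1.** (Optimal Expert Sample Size) *Assume (D1)–(D2).*

*(i) If $r\ge c_0h$, then*
$$
\mathrm{Regret}^*\asymp h^{2\beta}+\frac1m+\frac1{m^{3/4}N^{1/4}r}+\frac{\mathbf 1\{d=2\}}{m^{1/4}N^{3/4}r^2}. \tag{3}
$$
*The oracle rate is attainable if and only if $m\gtrsim m^*$, where*
$$
m^*=K^*\max\big\{1,\ (h^d/r^4)^{1/3},\ \mathbf 1\{d=2\}\,h^6/r^8\big\}.
$$
*In particular, $m\asymp K^*$ suffices if and only if $r\gtrsim h^{\min(d,4)/4}$.*

*(ii) If $r/h\to0$ and $m/N\to0$, then $\mathrm{Regret}^*/h^{2\beta}\to\infty$.*

A single worker with territory $\Omega$ already requires $m\gtrsim K^*$. For $d\ge4$ this amount suffices for all $r\gtrsim h$, so linking removes the whole factor $s$ in Remark 1.

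**Remark 2.** Duan et al. (2022) require $n_j\gg N^{d/(d+4)}$ for ENN under random assignment. For the regular design with $\beta=2$ and $m=o(N)$, part (ii) gives a different requirement, $n_j\gtrsim N^{4/(d+4)}$, which applies to every classifier.

## 4 Estimation of relative worker quality

The crowd can reveal only ratios of the $\lambda^j$. Let $\bar\lambda$ be the geometric mean of $\lambda^{j(v)}$ over $\Gamma$, and define
$$
\mu_v=\log(\lambda^{j(v)}/\bar\lambda),\qquad t_v=\rho^{-1}\mathbb E[\eta(X)\mid X\in Q_v],\qquad G_v=\bar\lambda(t_v-t_0).
$$
By (1), the difference $\bar Y(u,v')-\bar Y(u,v)$ has mean $\lambda^{j(u)}(t_{v'}-t_v)$. Two workers who sample the same pair of cells therefore reveal the ratio of their slopes, although they share no instance.

The bias of a plain logarithm could accumulate over the grid. We reduce it by the standard device of evaluating a Taylor polynomial on independent copies.

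---

**Algorithm 2** Relative worker quality (expert data not required)

1. For each edge $e=(v,v')$ and each $u\in\{v,v'\}$, take independent copies $F_0,\dots,F_d$ of $\bar Y(u,v+\mathbf e_d)-\bar Y(u,v)$, each clipped to $[1/A,A]$. Set
$$R_{e,u}=\log F_0-\sum_{k=1}^d\frac1k\prod_{i=1}^k\Big(1-\frac{F_i}{F_0}\Big),\qquad R_e=R_{e,v'}-R_{e,v}.$$
2. Let $\hat\mu$ minimize $\|\nabla\hat\mu-R\|_2$ subject to $\sum_v\hat\mu_v=0$.
3. For each edge $e=(v,v')$, set $Z_e=\exp(-\hat\mu_v)\{\bar Y(v,v')-\bar Y(v,v)\}$.

**Return:** $Z$ and $\hat\mu$.

---

The noise level of a reading is $\varepsilon=1/(\rho\sqrt n)$. We write $\|\cdot\|_p$ for vector norms and $\|\cdot\|_{L^k}$ for moment norms. Let $S=\Lambda^{17/32}$ if $d=1$, $S=\Lambda^{1/16}$ if $d=2$, and $S=1$ if $d\ge3$.

**Proposition 1.** (Accuracy of Relative Quality) *Condition on the cell memberships of the instances, and suppose that all readings are available. Assume $\varepsilon\Lambda\lesssim1$ and*
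$$
t_{v+\mathbf e_d}-t_v\ge1/(3L),\qquad |t_{v+\mathbf e_i}-t_v|\le2L\qquad(v\in\Gamma,\ i\le d), \tag{4}
$$
*with $L$ as in Appendix 1. Then $\theta=\mu-\hat\mu$ satisfies, for each fixed $k$ and all deterministic $H$ and $f$,*
$$
\|\langle H,\nabla\theta\rangle\|_{L^k}\lesssim\varepsilon\|H\|_2,\qquad \|\langle f,\theta\rangle\|_{L^k}\lesssim\varepsilon S\|f\|_{32/31}.
$$

**Remark 3.** Algorithm 2 compares label means. Grading against hard predictions, as in the ENN2 method of Duan et al. (2022), targets $\mathbb P(Y^j=1\mid\phi^*(X)=1)$, which in general differs from $a^j$. Our proofs use no result of that paper.

## 5 Numerical illustration

The table evaluates Corollary 1 for the regular design with $\beta=2$; it does not report simulations. When $r=h$, grading workers separately needs order $N$ expert labels in every dimension.

| $d$ | $m^*$ for one worker | largest $s$ for which this suffices | $m^*$ at $r=h$ |
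|---|---|---|---|
| 1 | $N^{4/5}$ | $N^{1/20}$ | $N$ |
| 2 | $N^{2/3}$ | $N^{1/6}$ | $N$ |
| 3 | $N^{4/7}$ | $N^{9/28}$ | $N^{13/21}$ |
| 4 | $N^{1/2}$ | $N^{1/2}$ | $N^{1/2}$ |
| 8 | $N^{1/3}$ | $N^{2/3}$ | $N^{1/3}$ |

## 6 Discussions

Several questions remain. For $r\ll h$ we have a lower bound but not the exact rate. LNN uses $\beta$ and $L$ and splits the data many times, so an adaptive version with good constants would be useful. It would also be interesting to choose the expert instances actively, since only those near the decision boundary enter $m_{\rm eff}$.

# Supplementary Materials

## S.I Appendix 1: Assumptions

Fix $\beta\ge2$ and $L\ge8$. Implied constants depend only on $d,\beta,L,c_0$ and on the order of any moment taken. Distances in $\Omega$ are in the sup norm, and $|U_j|>0$ denotes volume.

(A1) $\bar P$ has a density between $2^{-d}/L$ and $2^{-d}L$ on $\Omega$.

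(A2) The partial derivatives of $\eta$ of order at most $k_\beta=\lceil\beta\rceil-1$ are bounded by $L$. Those of order $k_\beta$ are $(\beta-k_\beta)$-Hölder with constant $L$.

(A3) $\max_i|\partial_i\eta(x)|\ge1/L$ whenever $|\eta(x)-1/2|\le1/L$.

(A4) $\lambda^j\ge1/L$ for all $j$.

(D1) Each $U_j$ has diameter at most $Lr$, and $\sum_j(n_j/|U_j|)\mathbf 1_{U_j}\le LN$ on $\Omega$.

(D2) For each $y\in\Omega$, the set $\Omega\cap(y+[-r,r]^d)$ lies in some $U_j$ with $n_j/|U_j|\ge N/L$.

## S.II Appendix 2: Definitions

Let $\tau>0$ be a sufficiently small constant, $A=\lceil6L^2\rceil$ and $\kappa=\tau/\{4(d+12)A^2\}$. Let $n=\lfloor c_1Nr^d\rfloor$, where $c_1>0$ is sufficiently small given these constants. Put $W=\lceil w/r\rceil$, and $\Lambda=\lceil\ell/r\rceil$ if $d\ge2$, while $\Lambda=W$ if $d=1$. Then $W\le\Lambda\le W^2$ and $\Lambda r\le2$. Set
$$
M=(d+12)A^2\Lambda,\qquad \mathcal K=1+W^3/\Lambda^{d-1}.
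$$

The histogram $\tilde\eta$ uses a fixed cubic partition of $\Omega$, fine enough that $\eta$ varies by at most $\tau^2/2$ on each cube. For $\hat\eta^{j(0)}(x)$, take $n$ unused observations of worker $j(0)$ in $Q_0$. Fit a polynomial of degree $k_\beta$ by least squares to those within distance $\min\{h,\tau\rho\}$ of $x$, and clip its value at $x$ to $[0,1]$. Use the value $0$ if the fit is not unique.

Call $g:\Gamma\to\mathbb R$ *regular* if $g_0=0$, $\|\nabla g\|_\infty\le A$, and $\nabla_eg\ge1/A$ on edges in direction $\mathbf e_d$. Write vertices as $(\sigma,i)$, and call $\sigma\in\mathbb Z^{d-1}$ the column. Let
$$
B_0=\{0,\dots,\Lambda-1\}^{d-1}\times[-10AW,10AW],
$$
with counting measure times Lebesgue measure. In each column of $B_0$, a regular $g$ satisfies $\pm g(\sigma,\pm M)\ge M/A-dA\Lambda\ge12AW$. Hence, for $(\sigma,z)\in B_0$, there is a highest vertex $v(\sigma,z)$ in column $\sigma$ with $g\le z$, and it has an upper neighbor. For $\vartheta:\Gamma\to\mathbb R$, let $q(\vartheta)$ be the average of $\vartheta_{v(\sigma,z)}$ over $B_0$.

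When a vertex function multiplies an edge function, it is evaluated at the tail of the edge. Consider pairs $(J,H)$ of edge functions such that
$$
\langle J,\nabla u\rangle=u_v-u_0,\qquad \langle J,\vartheta\nabla g\rangle=q(\vartheta)g_v+\langle H,\nabla\vartheta\rangle\qquad\text{for all }u,\vartheta. \tag{S.1}
$$
The first identity says that $J$ is a unit flow from $0$ to $v$. The second says that slope errors $\vartheta$ act through a factor common to all $v$, apart from a term controlled by $H$. For $g=\tilde G$ and $v\in\mathcal T$, we define $(J^v,H^v)$ by the convex program that minimizes $\|J\|_2^2+\|H\|_2^2+\mathcal K\Lambda^{-2}\|J\|_1^2$ subject to (S.1).

## S.III Proof of Theorem 1

Put $\delta^2=h^{2\beta}+1/m_{\rm eff}$, and call an event *negligible* if its probability is $\lesssim\delta^2$. We may assume that $N$ and $m_{\rm eff}$ are large, since otherwise the bound is trivial.

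We have $\varepsilon^2\asymp1/(Nr^{d+2})$, $r\gtrsim h$ and $\beta\ge2$, so $\varepsilon\lesssim h^{\beta-1}\le h\lesssim r$. Also $\mathcal K\ge\Lambda^3$ if $d=1$, and $\mathcal K\ge\Lambda^{1/2}$ if $d=2$. Finally, $w^4\le Nr^4/m$. These facts give
$$
\varepsilon\lesssim h,\qquad \varepsilon\Lambda\lesssim1,\qquad S^2\le\mathcal K^{2/5},\qquad \frac{\mathcal K}{n}\lesssim\frac1{Nr^d}+\frac{w^3}{Nr^4\ell^{d-1}}\lesssim\delta^2. \tag{S.2}
$$

Fix $x\in\mathcal R$. The proof has four steps. *Step 1* treats the screening and the readings, *Step 2* the pilot, and *Step 3* the scores. *Step 4* brings in the expert labels.

*Step 1:* By Hoeffding's inequality, $\|\tilde\eta-\eta\|_\infty\le\tau^2$ outside an event of probability $C\exp(-cm)$, which is negligible. Condition on such a $\tilde\eta$. An early return is then correct.

Otherwise $|\eta(x)-1/2|\le2\tau^2$, so (A3) applies. The gradient of $\eta$ is Lipschitz, and $\{\tilde\eta(x+\tau\mathbf e)-\tilde\eta(x)\}/\tau=\partial_{\mathbf e}\eta(x)+O(\tau)$. For small $\tau$, the choice of axes therefore gives $\partial_d\eta\ge1/(2L)$ within distance $\tau$ of $x$. All cells lie in this neighborhood by the choice of $\kappa$. Since $|t_v-\eta(x+\rho v)/\rho|\le dL\tau$, condition (4) holds for small $\tau$.

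The cells are disjoint, and each is read a bounded number of times. By (A1) and (D2), each worker who reads a cell has $\gtrsim Nr^d$ instances there in expectation. For small $c_1$, a shortage in any cell has probability $\lesssim r^{-d}\exp(-cNr^d)$, which is negligible. Condition on cell memberships with no shortage. The readings are then independent, with sub-Gaussian errors of scale $\varepsilon$. In particular,
$$
Z=\exp(\theta)\,(\nabla G+\xi), \tag{S.3}
$$
where the $\xi_e$ are independent, centered, sub-Gaussian of scale $O(\varepsilon)$, and independent of $\theta$. The same holds for $\tilde Z$, with an independent copy $(\tilde\theta,\tilde\xi)$.

By Proposition 1, $\|\theta_v\|_{L^k}\lesssim\varepsilon S\lesssim\varepsilon^{15/32}$ for every $k$. Since $|\Gamma|\lesssim\varepsilon^{-d}$ and $\varepsilon\lesssim h$, Markov's inequality with large $k$ shows that the events
$$
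\mathcal E=\{\|\theta\|_\infty\le1/2\},\qquad \tilde{\mathcal E}=\{\|\tilde\theta\|_\infty\le1/2\}
$$
have negligible complements.

*Step 2:* Let $V=\tilde G-G$ and $\zeta=M^{-1/64}\|\nabla V\|_{64d}/(\varepsilon S)$. The definition of $\tilde G$ gives $\|\nabla V\|_{64d}\le2\|\tilde Z-\nabla G\|_{64d}$. On $\tilde{\mathcal E}$, we have $|\tilde Z_e-\nabla_eG|\lesssim|\tilde\theta_v|+|\tilde\xi_e|$ for $e=(v,v')$. There are $O(M^d)$ edges, so Jensen's inequality gives $\|\zeta\mathbf 1_{\tilde{\mathcal E}}\|_{L^k}\lesssim1$ for every $k$. By Lemma 2,
$$
\|\nabla V\|_\infty\lesssim\Lambda^{1/64}\varepsilon S\zeta,\qquad \|V\|_\infty\lesssim\Lambda\varepsilon S\zeta. \tag{S.4}
$$
Both $\Lambda^{1/64}\varepsilon S$ and $\Lambda\varepsilon S/W$ are $\lesssim\varepsilon^{7/16}$. Here we use $W=\Lambda$ if $d=1$, and $W\ge\Lambda^{1/2}$ otherwise. Thus, outside a negligible event, $\tilde{\mathcal E}$ holds, $\|\nabla V\|_\infty\le1/A$ and $\|V\|_\infty\le W$. Condition on a first run with these properties. By (4) and $\bar\lambda\in[1/L,1]$, the pilot $\tilde G$ is regular, so Lemma 1 applies.

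*Step 3:* Fix $v\in\mathcal T$ and write $(J,H)=(J^v,H^v)$. Insert (S.3) into $\hat G_v=\langle J,Z\rangle$ and apply (S.1) with $g=G+V$. This gives
$$
\hat G_v-\{1+q(\theta)\}G_v=T_1+T_2+T_3+T_4-T_5,
$$
where
$$
\begin{gathered}
T_1=\langle J,\exp(\theta)\xi\rangle,\qquad T_2=\langle H,\nabla\theta\rangle,\qquad T_3=\langle J,\{\exp(\theta)-1-\theta\}\nabla G\rangle,\\
T_4=q(\theta)V_v,\qquad T_5=\langle J,\theta\nabla V\rangle .
\end{gathered}
$$
The quantities $J,H,q,V$ are fixed by the conditioning. Write $[T]$ for the conditional $L^4$ norm of $T\mathbf 1_{\mathcal E}$.

Conditioning on $\theta$ gives $[T_1]\lesssim\varepsilon\|J\|_2\lesssim\varepsilon\mathcal K^{1/2}$, and Proposition 1 gives $[T_2]\lesssim\varepsilon\mathcal K^{1/2}$. For the other terms we use Proposition 1, (S.4), $\varepsilon\Lambda\lesssim1$, and the interpolation bound
$$\|J\|_{32/31}\le\|J\|_1^{15/16}\|J\|_2^{1/16}\lesssim\Lambda^{15/16}\mathcal K^{1/32}.$$
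Since $q$ is a weighted average, we obtain
$$
\begin{aligned}
[T_3]&\lesssim\|J\|_1(\varepsilon S)^2\lesssim\varepsilon S^2,\\
[T_4]&\lesssim\varepsilon S\|V\|_\infty\lesssim\varepsilon S^2\zeta,\\
[T_5]&\lesssim\varepsilon S\|J\|_{32/31}\|\nabla V\|_\infty\lesssim\varepsilon S^2\mathcal K^{1/32}\zeta .
\end{aligned}
$$
Therefore, by (S.2),
$$
\big[\hat G_v-\{1+q(\theta)\}G_v\big]\lesssim\varepsilon\mathcal K^{1/2}(1+\zeta). \tag{S.5}
$$

For the query, put $G_*=\bar\lambda\{\eta(x)/\rho-t_0\}$, so that $|G_*|\le dL\tau\le1$. By Lemma 3, $\hat G_*=\exp(\theta_0)(G_*+\xi_*)$ with $\|\xi_*\|_{L^4}\lesssim h^\beta/\rho+\varepsilon$. Hence
$$
\big[\hat G_*-\{1+q(\theta)\}G_*\big]\lesssim h^\beta/\rho+\varepsilon S. \tag{S.6}
$$

*Step 4:* Each column of $\mathcal T$ has at least $W$ vertices with $\tilde G_v\ge5AW$, and at least $W$ with $\tilde G_v\le-5AW$. Each of the two groups of cells thus has probability $\gtrsim W\Lambda^{d-1}r^d\ge w\ell^{d-1}$. Outside a negligible event of probability $2\exp(-cm_{\rm eff})$, each group contains $\gtrsim m_{\rm eff}$ expert observations.

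Condition also on the cells of these observations, and let $t^\pm,G^\pm$ be the averages of $t_v,G_v$ over them. Then $\|\bar Y^\pm-\rho t^\pm\|_{L^4}\lesssim m_{\rm eff}^{-1/2}$. Since $\|V\|_\infty\le W$, we have $G^-<G_*<G^+$. Thus
$$\eta(x)=\rho\{(1-\gamma)t^-+\gamma t^+\},\qquad \gamma=\frac{G_*-G^-}{G^+-G^-}\in[0,1].$$

Let $\Delta$ be the largest of the three values $|\hat G-\{1+q(\theta)\}G|$ with index $*$, $+$ or $-$. Let $D=\{1+q(\theta)\}(G^+-G^-)$, which is positive on $\mathcal E$. We claim that $|\hat\gamma-\gamma|\le4\Delta/D$ on $\mathcal E$. This is trivial if $\Delta\ge D/4$. Otherwise it follows from $\hat G^+-\hat G^-\ge D/2$ and $|\hat G_*-(1-\gamma)\hat G^--\gamma\hat G^+|\le2\Delta$. Hence, on $\mathcal E$,
$$
|\hat\eta(x)-\eta(x)|\le8L\rho\Delta+\max_\pm|\bar Y^\pm-\rho t^\pm|.
$$
Now $\rho\varepsilon=n^{-1/2}$. By Minkowski's inequality, (S.2), (S.5) and (S.6), we get $[\hat\eta(x)-\eta(x)]\lesssim\delta(1+\zeta)$. Removing the conditioning and applying Markov's inequality,
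$$
\mathbb P\{\hat\phi^L(x)\ne\phi^*(x)\}\lesssim\delta^2+\min\{1,\ \delta^4|\eta(x)-1/2|^{-4}\}.
$$

Cover $\mathcal R$ by cubes of small fixed size. On each cube that meets $\{|\eta-1/2|\le1/L\}$, one partial derivative of $\eta$ is at least $1/(2L)$ in absolute value. So $\bar P\{x\in\mathcal R:|\eta(x)-1/2|\le z\}\lesssim z$ for all $z>0$. Summing over dyadic ranges of $|\eta-1/2|$ gives
$$\mathrm{Regret}(\hat\phi^L)\lesssim\delta^2+\sum_{i\ge0}(2^i\delta)^22^{-4i}\lesssim\delta^2.\qquad\blacksquare$$

## S.IV Proof of Theorem 2

We use Assouad's method. Let $\bar P$ be uniform and $\eta_\circ(x)=1/2+x_d/4$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. Put $\psi_b=\psi(\cdot/b)$ for $b<1$, and $\psi_1\equiv1$.

*Step 1:* Given $0<w'\le\ell'\le1$, let $z_k$ range over $\ell'\mathbb Z^{d-1}\cap[-1/4,1/4]^{d-1}$. For signs $\omega_k=\pm1$, define
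$$
u_k(x)=\psi_{w'}(x_d)\prod_{i<d}\psi_{\ell'}(x_i-z_{k,i}),\qquad u=\delta\sum_k\omega_ku_k,\qquad \eta=\eta_\circ+u.
$$
The $u_k$ have disjoint supports. If $\delta\le c(w')^\beta$ for a small constant $c$, then (A1)–(A3) hold.

On the set $\mathcal R_k=\{|x_i-z_{k,i}|\le\ell'/4\text{ for }i<d,\ |x_d|\le2\delta\}\subseteq\mathcal R$, we have $\omega_k(2\eta-1)\ge\delta$. These sets are disjoint and have total probability $\gtrsim\delta$.

Suppose that changing one sign changes the law of the data by Kullback–Leibler divergence $\mathrm{KL}\le1/2$. By Pinsker's inequality, under uniformly random signs any classifier disagrees with $\phi^*$ at each $x\in\mathcal R_k$ with probability at least $1/4$. Hence $\mathrm{Regret}^*\gtrsim\delta^2$. All label probabilities below are bounded away from $0$ and $1$, so each Bernoulli divergence is at most a constant times a squared difference.

*Step 2:* Take $a^j=b^j=3/4$ and $w'=\ell'=h$. By (D1), $\mathrm{KL}\lesssim(m+N)h^d\delta^2$. Choosing $\delta=ch^\beta$ gives $\mathrm{Regret}^*\gtrsim h^{2\beta}$.

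*Step 3:* Now suppose $r\lesssim w'$, and let the worker quality depend on the signs. Fix $x^j\in U_j$ and write
$$
p_j(x)=u(x^j)+\partial_du(x^j)(x_d-x_d^j)=\alpha_j+\gamma_j\eta_\circ(x).
$$
Here $|\alpha_j|+|\gamma_j|\lesssim\delta/w'$ is small. Define
$$
\eta^j=\frac14+\frac{\eta-\alpha_j}{2(1+\gamma_j)}=\frac14+\frac{\eta_\circ}2+\frac{u-p_j}{2(1+\gamma_j)}.
$$
This has the form (1) with $a^j$ and $b^j$ close to $3/4$, so (A4) holds. A second-order expansion in $x_d$ and a first-order bound in the other coordinates give $|u-p_j|\lesssim\delta E$ on $U_j$, where
$$
E=(r/\ell')\mathbf 1\{\ell'<1\}+(r/w')^2\mathbf 1\{w'<1\}.
$$
Changing $\omega_k$ affects only workers whose territory meets the support of $u_k$. Their territories lie in a set of volume $\lesssim w'(\ell')^{d-1}$. By (D1), they supply $\lesssim Nw'(\ell')^{d-1}$ labels in total. Therefore
$$
\mathrm{KL}\lesssim\delta^2w'(\ell')^{d-1}(m+NE^2). \tag{S.7}
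$$

For (i), take $(w',\ell')=(w,\ell)$. Then $NE^2\le4m$, and (S.7) allows $\delta^2$ to be a small multiple of $1/m_{\rm eff}$. The requirement $\delta\le cw^\beta$ follows once $m_{\rm eff}w^{2\beta}\gtrsim1$. This is clear if $w=1$. If $w<1$, then $mw^4=Nr^4$, so
$$
m_{\rm eff}w^{2\beta}=Nr^4w^{2\beta-3}\ell^{d-1}\ge Nr^{2\beta+d}\gtrsim1.
$$
Together with Step 2, this proves (i).

For (ii), let $N'=m+Nr^2/h^2\in[1,2N]$ and $w'=\ell'=(N')^{-1/(2\beta+d)}\ge h/2$. Then $E\lesssim r/h$, and (S.7) allows $\delta=c(w')^\beta$. This proves (ii).

For Remark 1, take $w'=\ell'=1$. Then $u=p_j=\pm\delta$, so the law of the crowd data does not depend on the sign. The expert data within distance $O(r)$ of a given query have divergence $\lesssim mr^d\delta^2$. The pointwise argument of Step 1 applies with $\delta^2=c\min\{1,1/(mr^d)\}$. $\blacksquare$

## S.V Proof of Corollary 1

By (2),
$$
m_{\rm eff}=\min\big\{m,\ m^{3/4}N^{1/4}r,\ Nr^d(N/m)^{(2d-5)/4}\big\}.
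$$
The last entry equals the second if $d=1$, and equals $m^{1/4}N^{3/4}r^2$ if $d=2$. If $d\ge3$, it is at least $Nr^d\gtrsim K^*$. Theorems 1 and 2(i) now give (3).

Requiring each term of (3) to be $O(1/K^*)$ and substituting $N=K^*h^{-d}$ gives $m\gtrsim m^*$. We have $m^*\asymp K^*$ exactly when $r\gtrsim h^{d/4}$, because for $d=2$ this condition already implies $r\gtrsim h^{3/4}$. Part (ii) follows from Theorem 2(ii). $\blacksquare$

## S.VI Proof of Proposition 1

Fix $e=(v,v')$ and $u\in\{v,v'\}$. By (4), the number $F=\lambda^{j(u)}(t_{v+\mathbf e_d}-t_v)$ lies in $[2/A,A/2]$. The statistic $R_{e,u}$ is a Lipschitz function of $(F_0,\dots,F_d)$ on $[1/A,A]^{d+1}$, and equals $\log F$ at $(F,\dots,F)$. So $R_{e,u}-\log F$ has sub-Gaussian norm $O(\varepsilon)$.

The clipped variables have a common mean $F'=F+O(\exp(-c/\varepsilon^2))$. The variable $z=1-F'/F_0$ stays in a compact subset of $(-\infty,1)$. By independence,
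$$
\mathbb E[R_{e,u}\mid F_0]=\log F_0-\sum_{k=1}^d\frac{z^k}k=\log F'+O(|z|^{d+1}).
$$
Thus $\mathbb ER_{e,u}=\log F+O(\varepsilon^{d+1})$. The vector $\chi=R-\nabla\mu$ therefore has independent entries of sub-Gaussian norm $O(\varepsilon)$, and $\|\mathbb E\chi\|_2\lesssim M^{d/2}\varepsilon^{d+1}\lesssim\varepsilon$.

Let $\Pi$ be the orthogonal projection onto gradients. Then $\nabla\theta=-\Pi\chi$, so $\langle H,\nabla\theta\rangle=-\langle\Pi H,\chi\rangle$. The first bound follows.

By Hölder's inequality and Lemma 2, $|\langle f,g\rangle|\lesssim S\|f\|_{32/31}\|\nabla g\|_2$ whenever $\sum_vg_v=0$. On such $g$, we can therefore write $\langle f,g\rangle=\langle H,\nabla g\rangle$ with $\|H\|_2\lesssim S\|f\|_{32/31}$. Since $\sum_v\theta_v=0$, the second bound follows from the first. $\blacksquare$

## S.VII Lemmas

Lemma 1 is the main geometric step. Its proof compares affine approximations across scales, in the manner of Campanato (1964). The boxes have length up to the square of their width, a scaling familiar from the elasticity of layered liquid crystals (de Gennes and Prost, 1993). Lemmas 2 and 3 are standard.

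**Lemma 1.** *Let $g$ be regular, and let $v=(\sigma,i)$ satisfy $(\sigma,g_v)\in B_0$. Then (S.1) has a solution with $\|J\|_2^2+\|H\|_2^2\lesssim\mathcal K$ and $\|J\|_1\lesssim\Lambda$. Consequently, the minimizer $(J^v,H^v)$ satisfies the same bounds.*

*Proof of Lemma 1:* Take arbitrary $u,\vartheta:\Gamma\to\mathbb R$ and put $\Psi=\nabla u-\vartheta\nabla g$. We bound $u_v-u_0-q(\vartheta)g_v$ in terms of $\Psi$ and $\nabla\vartheta$, and then use duality.

*Step 1 (local bounds):* Let $C_1$ be a large constant depending on $d$ and $A$. For a vertex $y$, let $\mathfrak d(y)$ be the sum of $|\Psi_e|+|\nabla_e\vartheta|$ over edges within graph distance $C_1$ of $y$. For $y'$ within distance $C_1$ of $y$, summing along a shortest path gives
$$
|u_{y'}-u_y-\vartheta_y(g_{y'}-g_y)|\lesssim\mathfrak d(y). \tag{S.8}
$$

In each column $\sigma$, interpolate $u$ linearly as a function of the level $g$, and call the result $u(\sigma,z)$. Write $\vartheta(\sigma,z)$ and $\mathfrak d(\sigma,z)$ for the values at $v(\sigma,z)$.

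If $\sigma'$ is adjacent to $\sigma$, regularity places $v(\sigma',z)$ within distance $3A^2+1$ of $y=v(\sigma,z)$. Each of $u(\sigma,z)$ and $u(\sigma',z)$ is a convex combination of values at two vertices whose levels average to $z$. By (S.8), both are within $O(\mathfrak d(y))$ of $u_y+\vartheta_y(z-g_y)$. Also $\partial_zu-\vartheta=\Psi_e/\nabla_eg$ on each edge of a column. Hence
$$
|u(\sigma,z)-u(\sigma',z)|\lesssim\mathfrak d(\sigma,z),\qquad |\partial_zu(\sigma,z)-\vartheta(\sigma,z)|\lesssim\mathfrak d(\sigma,z). \tag{S.9}
$$

*Step 2 (one box):* For $0\le k\le\lfloor\log_2W\rfloor$, put
$$
W_k=2^{-k}W,\qquad \Lambda_k=\big\lceil\min\{W_k^2,\ 2^{-k/d}\Lambda\}\big\rceil .
$$
Then $\Lambda_0=\Lambda$ and $W_k\le\Lambda_k\le2W_k^2$. A *$k$-box* $B\subseteq B_0$ is the product of a cube of $\Lambda_k^{d-1}$ columns and an interval of length $20AW_k$. Its measure is $|B|\asymp W_k\Lambda_k^{d-1}$.

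Let $\Psi_B$ be the restriction of $\Psi$ to edges within distance $C_1$ of some $v(\sigma,z)$ with $(\sigma,z)\in B$. There are $O(|B|)$ such edges, and $\|\mathfrak d\|_{L^2(B)}\lesssim\|\Psi_B\|_2+\|\nabla\vartheta\|_2$.

Let $\bar u(z)$ and $\bar\vartheta(z)$ be the averages over the columns of $B$, and let $q_B$ be the average of $\vartheta$ over $B$. The Poincaré inequality on the cube of columns and (S.9) give
$$\|u-\bar u\|_{L^2(B)}\lesssim\Lambda_k\|\mathfrak d\|_{L^2(B)}.$$
The Poincaré inequality in each column, followed by averaging over columns, gives $\|\bar\vartheta-q_B\|_{L^2(B)}\lesssim W_k\|\nabla\vartheta\|_2$. By (S.9) again,
$$
\|\bar u'-q_B\|_{L^2(B)}\lesssim\|\mathfrak d\|_{L^2(B)}+W_k\|\nabla\vartheta\|_2 .
$$
Let $\pi_B(z)$ be the affine function with slope $q_B$ and the same mean as $u$ on $B$. A further Poincaré inequality in $z$ bounds $\|\bar u-\pi_B\|_{L^2(B)}$ by $O(W_k)$ times the last display. Altogether,
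$$
\|u-\pi_B\|_{L^2(B)}\lesssim\Lambda_k\|\Psi_B\|_2+W_k^2\|\nabla\vartheta\|_2. \tag{S.10}
$$

*Step 3 (chaining):* Choose nested boxes $B_0\supseteq B_1\supseteq\cdots$, where $B_k$ is a $k$-box containing $(\sigma,g_v)$. Consecutive boxes have comparable measures. The supremum of an affine function on an interval is at most twice its root mean square in absolute value. Therefore
$$
|\pi_{B_k}(g_v)-\pi_{B_{k+1}}(g_v)|\lesssim|B_k|^{-1/2}\big(\|u-\pi_{B_k}\|_{L^2(B_k)}+\|u-\pi_{B_{k+1}}\|_{L^2(B_{k+1})}\big).
$$
The last box has bounded size. By (S.8), the affine function $u_v+\vartheta_v(z-g_v)$ is within $O(\mathfrak d(v))$ of $u$ on it, and we append this function to the chain. Summing and using (S.10),
$$
|u_v-\pi_{B_0}(g_v)|\lesssim\sum_k|B_k|^{-1/2}\big(\Lambda_k\|\Psi_{B_k}\|_2+W_k^2\|\nabla\vartheta\|_2\big). \tag{S.11}
$$

We have $W_k^3/\Lambda_k^{d-1}\le W_k^{5-2d}+4^{-k}W^3/\Lambda^{d-1}$. Both terms are geometric in $k$ with ratio different from one, since $5-2d\ne0$. Also $W^{5-2d}\le W^3/\Lambda^{d-1}$. It follows that
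$$
\sum_k\Lambda_k|B_k|^{-1/2}\lesssim\sum_kW_k^2|B_k|^{-1/2}\lesssim\mathcal K^{1/2},\qquad \sum_k\Lambda_k\lesssim\Lambda. \tag{S.12}
$$

*Step 4 (duality):* Apply (S.11) at $v$ and at $0$, and note that $\pi_{B_0}(g_v)-\pi_{B_0}(0)=q(\vartheta)g_v$. Let $B$ range over the boxes of the two chains, and write $\Lambda_B=\Lambda_k$ for a $k$-box. Then
$$
|u_v-u_0-q(\vartheta)g_v|\lesssim\sum_B\Lambda_B|B|^{-1/2}\|\Psi_B\|_2+\mathcal K^{1/2}\|\nabla\vartheta\|_2 .
$$
This bounds a linear functional of $(u,\vartheta)$ by a sum of seminorms. By the Hahn–Banach theorem, for all $u,\vartheta$,
$$
u_v-u_0-q(\vartheta)g_v=\sum_B\langle J_B,\Psi\rangle+\langle H,\nabla\vartheta\rangle,
$$
where $J_B$ is supported on $O(|B|)$ edges, $\|J_B\|_2\lesssim\Lambda_B|B|^{-1/2}$ and $\|H\|_2\lesssim\mathcal K^{1/2}$. In particular, $\|J_B\|_1\lesssim\Lambda_B$.

Set $J=\sum_BJ_B$. The norm bounds follow from (S.12). Taking $\vartheta=0$, and then $u=0$, gives (S.1). $\blacksquare$

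**Lemma 2.** *For $g:\Gamma\to\mathbb R$, we have $\|g-g_0\|_\infty\lesssim M^{63/64}\|\nabla g\|_{64d}$. If $\sum_vg_v=0$, then $\|g\|_{32}\lesssim S\|\nabla g\|_2$.*

*Proof of Lemma 2:* Extend $g$ multilinearly to $[-M,M]^d$. The discrete and continuous norms are comparable, both for $g$ minus any constant and for its gradient. The first claim is Morrey's inequality on a cube.

The Sobolev–Poincaré inequality gives $\inf_c\|g-c\|_p\lesssim M^{1-d/2+d/p}\|\nabla g\|_2$, with $p=32$ for $d\le2$ and $p=2d/(d-2)$ for $d\ge3$. For centered $g$, we have $\|g\|_{32}\le\|g\|_p\le2\inf_c\|g-c\|_p$. $\blacksquare$

**Lemma 3.** *Under the conditioning in Step 1 of Section S.III, $\|\hat\eta^{j(0)}(x)-\eta^{j(0)}(x)\|_{L^4}\lesssim h^\beta$.*

*Proof of Lemma 3:* The window has half-side of order $h$. After rescaling it to $[-1,1]^d$, the instances in it have a density bounded above and below. Outside an event of probability $C\exp(-cK^*)$, their number is $\nu\gtrsim K^*$ and the normalized Gram matrix of the monomials has eigenvalues bounded below.

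The fitted value is then a weighted sum of labels, with weights $O(1/\nu)$ that reproduce polynomials of degree $k_\beta$. Its bias is $O(h^\beta)$ by (A2). Its noise is sub-Gaussian of scale $O(\nu^{-1/2})=O(h^\beta)$. On the exceptional event the error is at most $1$. $\blacksquare$
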